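\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Minimax Rates for\\ Sparse Estimation with Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regression models with two-way interactions are commonly fitted under strong, weak or no heredity. Ye and Yang determined the minimax prediction risk in each case, using a general model selection theorem, packing constructions and Fano's method. We first reprove their main theorem in full from two short lemmas: (i) the lower bound compares a random support with the same support minus one element, by one application of the Cauchy--Schwarz inequality; (ii) the upper bound follows from one Gaussian exponential moment and Jensen's inequality. The proof uses no packing, entropy or tail bound, treats sparse and dense models together, and gives explicit constants. Second, we show that the same lemmas cover all three heredity conditions and the adaptive estimator, the latter for a wider range of its tuning constant.

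\medskip
\noindent\emph{MSC:} Primary 62C20; secondary 62J05.

\noindent\emph{Keywords:} minimax rate, sparsity, interaction, heredity, two-point argument, adaptation.
\end{abstract}

\section{Introduction}

A regression on $p$ covariates has $\binom p2$ two-way interactions, often far more than there are observations. Estimation then rests on sparsity, and frequently on a heredity condition that lets an interaction enter only together with one or both of its main effects \citep{chipman}. \citet{she} gave minimax lower bounds for such hierarchical models. \citet{ye} obtained matching upper and lower bounds under a sparse Riesz condition. Their main theorem says that, with $r_1$ main effects and $r_2$ interactions under strong heredity, the minimax prediction risk has order
\[
\frac{\sigma^2}{n}\left(r_1\log\frac{ep}{r_1}\ \vee\ r_2\log\frac{e\binom{r_1}{2}}{r_2}\right).
\]
Each term has the form $r\log(eK/r)$, the price of locating and estimating $r$ coefficients among $K$ candidates.

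Existing proofs that this price must be paid are mostly of two kinds: \emph{multiple testing} and \emph{coordinatewise testing}. The first kind builds a large, well separated family of sparse vectors and applies Fano's inequality \citep{yangbarron,raskutti,rigollet}. This is the route of \citet{ye}, and it remains in use \citep[e.g.,][]{lim}. \citet{duchiw} removed the packing by means of a distance-based Fano inequality. The second kind bounds the expected number of misclassified coordinates, usually under a product prior \citep{arias,bnst,ndaoud}. Block and uniform priors are treated by \citet{bmnt}. The construction closest to ours is that of \citet{castro}, who studied support recovery in adaptive sensing through supports of sizes $s-1$, $s$ and $s+1$ and a random symmetrization.

Our lower bound is of the second kind. We delete one random element from a random support and compare the two resulting distributions by the Cauchy--Schwarz inequality. That step is the one behind the constrained risk inequality of \citet{brownlow}; see also \citet{duchir}. What we add is the observation that these two known devices together give the whole price $r\log(eK/r)$ in a few lines, for correlated designs and for every $1\le r\le K$.

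For the upper bound and for adaptation, \citet{ye} invoke the oracle inequality of \citet{yang}; see \citet{birge} for a general theory. We prove the required inequality directly. The method, which sums an exponential moment over the models and applies Jensen's inequality, comes from the minimum description length literature \citep{barroncover}, where \citet{brinda} give a version for arbitrary penalties. For projection estimators the moment has a closed form, so the coefficients need not be discretized.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:strong} states the main theorem, and Section~\ref{sec:weak} its analogues for the other heredity conditions. Section~\ref{sec:comp} compares the proof with earlier ones, and Section~\ref{sec:adapt} treats adaptation. The Appendix contains the proofs, none of which relies on a cited result. Appendices~\ref{app:upper} and~\ref{app:lower} form the complete proof of the main theorem.

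\section{Preliminaries}\label{sec:pre}

\paragraph{Model Setup}
We observe
\[
\Y=\mu+\epsilon,\qquad \mu=\Z\beta,\qquad \epsilon\sim N(0,\sigma^2I_n),
\]
with $\sigma>0$ known. The columns $\Z_j$ of the fixed matrix $\Z$ are the $p$ covariates and their $\binom p2$ entrywise products. Accordingly, $\beta$ splits into main effects $\beta^{(1)}$ and interaction effects $\beta^{(2)}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of non-zero entries, and $\mathbf 1_T$ for the indicator vector of a set $T$ of coordinates.

\paragraph{Loss Function}
An estimator $\hat\mu$ has loss $\|\hat\mu-\mu\|^2/n$. A model $I$ is a set of columns of $\Z$. Let $P_I$ be the orthogonal projection onto their span, $d_I$ its rank, and $\cL(I)=\|P_I\Y-\mu\|^2/n$. Ties in every minimization are broken in a fixed order.

\paragraph{Heredity Conditions}
Let $\cS\in\{\mathrm{strong},\mathrm{weak},\mathrm{no}\}$. Given a set $M$ of main effects, the set $J_\cS(M)$ of \emph{eligible} interactions consists, respectively, of the pairs with both members in $M$, the pairs with at least one member in $M$, and all pairs. It grows with $M$, and for $|M|=k$ its size is
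\[
K_{\mathrm{strong}}(k)=\binom k2,\qquad
K_{\mathrm{weak}}(k)=k\Big(p-\frac{k+1}2\Big),\qquad
K_{\mathrm{no}}(k)=\binom p2 .
\]
The parameter space is
\[
B_0(r_1,r_2;\cS)=\big\{\beta:\ \|\beta^{(1)}\|_0\le r_1,\ \|\beta^{(2)}\|_0\le r_2,\ \operatorname{supp}\beta^{(2)}\subseteq J_\cS(\operatorname{supp}\beta^{(1)})\big\}.
\]
Let $\cF^\cS_{k_1,k_2}$ be the family of models with exactly $k_1$ main effects and $k_2$ eligible interactions. As in \citet{ye}, we take $2\le r_1\le p$, $r_2\ge1$ and $r_1+r_2\le n$. All bounds are non-asymptotic, so $p$, $r_1$ and $r_2$ may depend on $n$.

\paragraph{Minimax Risk}
The quantity of interest is
\[
\cM(\cS)=\inf_{\hat\mu}\ \sup_{\beta\in B_0(r_1,r_2;\cS)}\frac1nE\|\hat\mu-\Z\beta\|^2 .
\]
Our lower bounds allow any estimator with values in $\mathbb R^n$, and our upper bounds use estimators of the form $\Z\hat\beta$. For real $0<r\le K$, put
\[
\xi(K,r)=r\log(eK/r)=r\big(1+\log(K/r)\big).
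\]
This function is at least $r$ and is non-decreasing in each argument. For integers, $\binom Kr\le(eK/r)^r$ reads $\log\binom Kr\le\xi(K,r)$.

\section{Minimax Rate under Strong Heredity}\label{sec:strong}

\subsection{Assumption}

The lower bound uses the design condition of \citet{ye}, which goes back to \citet{zhang}.

\paragraph{Sparse Riesz Condition (SRC)}
There are $b_1,b_2>0$ such that
\[
b_1\|v\|\le\|\Z v\|/\sqrt n\le b_2\|v\|
\qquad\text{whenever }\|v^{(1)}\|_0\le2r_1\text{ and }\|v^{(2)}\|_0\le2r_2 .
\]

\subsection{Minimax Rate}

The following is Theorem 3.1 of \citet{ye}, with explicit constants.

\begin{thm}\label{thm:strong}
Let $\cS=\mathrm{strong}$, $K=\binom{r_1}2$ and $r_2\le K$. Let $\hat I$ minimize $\|\Y-P_I\Y\|^2$ over $\cF^\cS_{r_1,r_2}$. For every design,
\begin{equation}\label{eq:upper}
\cM(\cS)\le\sup_{\beta\in B_0(r_1,r_2;\cS)}E\cL(\hat I)\le\frac{24\sigma^2}{n}\big(\xi(p,r_1)+\xi(K,r_2)\big).
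\end{equation}
Under the SRC,
\begin{equation}\label{eq:lower}
\cM(\cS)\ge\frac{b_1^2}{40b_2^2}\,\frac{\sigma^2}{n}\big(\xi(p,r_1)\vee\xi(K,r_2)\big).
\end{equation}
\end{thm}

\begin{rem}
The upper inequality of the SRC is used only for single columns. Thus $b_2$ may be replaced in \eqref{eq:lower} by $\max_j\|\Z_j\|/\sqrt n$, which equals $1$ for a normalized design.
\end{rem}

\section{Minimax Rates under Weak Heredity and No Heredity}\label{sec:weak}

Heredity affects the proof only through the number of eligible interactions. We therefore also recover Theorems 4.1 and 4.2 of \citet{ye}.

\begin{thm}\label{thm:weak}
If $r_2\le r_1p$ and the SRC holds, then
\[
\frac{b_1^2}{160b_2^2}\,\frac{\sigma^2}{n}\big(\xi(p,r_1)\vee\xi(r_1p,r_2)\big)
\le\cM(\mathrm{weak})\le
\frac{24\sigma^2}{n}\big(\xi(p,r_1)+\xi(r_1p,r_2)\big).
\]
\end{thm}

\begin{thm}\label{thm:no}
Theorem~\ref{thm:strong} remains true with $\cS=\mathrm{no}$ and $K=\binom p2$.
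\end{thm}

\section{Comparisons and Insights}\label{sec:comp}

\subsection{The Source of the Logarithm}

Suppose that a procedure misclassifies only a small multiple of $r$ among $K$ coordinates, of which about $r/2$ are active. It must select a typical active coordinate with probability near one, and a typical inactive coordinate with probability at most a small multiple of $r/K$. Switching on one coordinate therefore multiplies its chance of selection by a large multiple of $K/r$. This requires a change in the mean of squared length at least of order $\sigma^2\log(eK/r)$. With weaker signals, the procedure makes order $r$ errors. Lemma~\ref{lem:lower} is the precise form of this reasoning.

\subsection{Comparison with Earlier Proofs}

\begin{enumerate}
\item The packing proof \citep{raskutti,ye} needs a sparse Varshamov--Gilbert lemma, a Kullback--Leibler bound, Fano's inequality, and a reduction of the dense case to the sparse one. Lemma~\ref{lem:lower} replaces these by the second moment of a single Gaussian likelihood ratio.

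\item The packing-free proof of \citet[Corollary 4]{duchiw} needs a generalized Fano inequality, a mutual information bound and an estimate of the size of Hamming balls. Its stated factor $r\log(K/r)$ also vanishes at $r=K$, a case included in Theorem~\ref{thm:strong}. Lemma~\ref{lem:lower} involves no entropy and no binomial estimate, and covers $r=1$ and $r=K$ by the same computation.

\item A Bernoulli product prior puts mass outside the sparsity class. This mass must be controlled, and it leaves a remainder term in \citet[Theorem 2.2]{bnst}. \citet{bmnt} avoid the remainder for independent observations of the coordinates, by identifying Bayes selectors and analyzing order statistics. Our two priors lie inside the class, and neither a Bayes rule nor a normal tail probability has to be computed.

\item The upper bounds of \citet{ye} rest on Theorem 1 of \citet{yang}. Lemma~\ref{lem:upper} takes its place and is proved by one explicit expectation. It imposes no condition on the penalty, so it applies to both the least squares estimator and the adaptive one.
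\end{enumerate}

\section{Adaptation to Heredity and Sparsity}\label{sec:adapt}

When $\cS$, $r_1$ and $r_2$ are unknown, \citet{ye} select a model by the ABC criterion of \citet{yang}. Fix positive weights $\pi_0,\pi_{\mathrm{strong}},\pi_{\mathrm{weak}},\pi_{\mathrm{no}}$ with sum one. The candidate list contains the full model, with complexity $C_I=\log(1/\pi_0)$. For each $\cS$, each $1\le k_1\le p\wedge n$ and each $0\le k_2\le K_\cS(k_1)\wedge n$, it also contains every $I\in\cF^\cS_{k_1,k_2}$, with
\[
C_I=\log\frac1{\pi_\cS}+\log(p\wedge n)+\log\big(1\vee(K_\cS(k_1)\wedge n)\big)+\log\binom p{k_1}+\log\binom{K_\cS(k_1)}{k_2}.
\]
A model may be listed more than once. These are the complexities of \citet{ye}, with ``$1\vee$'' inserted to avoid $\log0$ when $K_\cS(k_1)=0$. Let $\hat I$ minimize
\[
ABC(I)=\|\Y-P_I\Y\|^2+2\sigma^2d_I+\lambda\sigma^2C_I .
\]
The next result is their Theorem 7.1, with the requirement $\lambda\ge5.1/\log2$ relaxed to $\lambda\ge4$.

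\begin{thm}\label{thm:adapt}
Let $\bar K_\cS$ equal $\binom{r_1}2$, $r_1p$ and $\binom p2$ under strong, weak and no heredity, respectively. If $\lambda\ge4$ and $r_2\le\bar K_\cS$, then for every design
\[
\sup_{\beta\in B_0(r_1,r_2;\cS)}E\cL(\hat I)\le\frac{c\sigma^2}{n}\Big[\operatorname{rank}(\Z)\wedge\big(\xi(p,r_1)+\xi(\bar K_\cS,r_2)\big)\Big],
\]
where $c$ depends only on $\lambda$ and the four fixed weights.
\end{thm}

\appendix

\section{Proof of the Upper Bound in Theorem \ref{thm:strong}}\label{app:upper}

\subsection{One Exponential Moment}

\begin{lem}\label{lem:upper}
Let $\hat I$ minimize $\|\Y-P_I\Y\|^2+\sigma^2q_I$ over a finite list of models, where the $q_I$ are real constants. Then
\[
E\|P_{\hat I}\Y-\mu\|^2\le4\min_I\big(\|\mu-P_I\mu\|^2+\sigma^2q_I\big)+16\sigma^2\log\sum_Ie^{d_I/2-q_I/4}.
\]
\end{lem}

\begin{proof}
Rescale so that $\sigma=1$. Put $u_I=\mu-P_I\mu$ and
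\begin{align*}
D_I&=\|\Y-P_I\Y\|^2+q_I-\|\epsilon\|^2=\|u_I\|^2+2\langle u_I,\epsilon\rangle-\|P_I\epsilon\|^2+q_I,\\
W_I&=\|P_I\Y-\mu\|^2-4D_I=5\|P_I\epsilon\|^2-8\langle u_I,\epsilon\rangle-3\|u_I\|^2-4q_I .
\end{align*}
We must bound $4ED_{\hat I}+EW_{\hat I}$. Since $\hat I$ minimizes $D_I$, we have $ED_{\hat I}\le ED_I\le\|u_I\|^2+q_I$ for every $I$. Since $P_Iu_I=0$, the variables $\|P_I\epsilon\|^2\sim\chi^2_{d_I}$ and $\langle u_I,\epsilon\rangle\sim N(0,\|u_I\|^2)$ are independent. Their moment generating functions give
\[
Ee^{W_I/16}=(8/3)^{d_I/2}\,e^{\|u_I\|^2/8}\,e^{-3\|u_I\|^2/16-q_I/4}\le e^{d_I/2-q_I/4}.
\]
Finally, $EW_{\hat I}\le16\log Ee^{W_{\hat I}/16}\le16\log\sum_IEe^{W_I/16}$ by Jensen's inequality.
\end{proof}

\subsection{Proof of (\ref{eq:upper})}

We argue for any $\cS$, with $K=K_\cS(r_1)$ and $r_2\le K$. The family $\cF^\cS_{r_1,r_2}$ has $\binom p{r_1}\binom K{r_2}$ members, each of rank at most $r_1+r_2$. Every $\beta\in B_0(r_1,r_2;\cS)$ is supported in one of them: add main effects until there are $r_1$, and then eligible interactions until there are $r_2$. Lemma~\ref{lem:upper} with $q_I=0$ therefore gives
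\[
E\cL(\hat I)\le\frac{16\sigma^2}{n}\left(\frac{r_1+r_2}2+\log\binom p{r_1}+\log\binom K{r_2}\right)\le\frac{24\sigma^2}{n}\big(\xi(p,r_1)+\xi(K,r_2)\big),
\]
which is \eqref{eq:upper}.\qed

\section{Proof of the Lower Bound in Theorem \ref{thm:strong}}\label{app:lower}

\subsection{Deleting One Coordinate}

\begin{lem}\label{lem:lower}
Let $J$ be a set of $K$ coordinates and let $1\le r\le K$ be an integer. Suppose that $\|\Z_j\|\le b_2\sqrt n$ for $j\in J$, and that $\|\Z v\|\ge b_1\sqrt n\|v\|$ for all $v$ supported in $J$ with $\|v\|_0\le2r$. Fix a coefficient vector $\theta$. For $T\subseteq J$ with $|T|\le r$, put
\[
\mu_T=\Z(\theta+a\mathbf 1_T),\qquad\text{where}\quad a^2=\frac{\sigma^2}{nb_2^2}\log\frac{eK}r,
\]
and let $E_T$ denote expectation when $\mu=\mu_T$. Then every estimator $\hat\mu$ satisfies
\[
\max_T\frac1nE_T\|\hat\mu-\mu_T\|^2\ge\frac{b_1^2a^2r}{40}=\frac{b_1^2}{40b_2^2}\,\frac{\sigma^2}n\,\xi(K,r).
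\]
\end{lem}

\begin{proof}
Let $\mu_{\hat T}$ be the closest of the $\mu_T$ to $\hat\mu$. By the triangle inequality,
\[
nb_1^2a^2\,|\hat T\triangle T|\le\|\mu_{\hat T}-\mu_T\|^2\le4\|\hat\mu-\mu_T\|^2 .
\]
So it suffices to show that $H=\max_TE_T|\hat T\triangle T|$ is at least $r/10$.

Draw a uniform subset $B\subseteq J$ of size $\lceil r/2\rceil$, draw $j$ uniformly from $B$, and put $A=B\setminus\{j\}$. All possible pairs $(A,j)$ are equally likely. Hence, given $A$, the index $j$ is uniform on $J\setminus A$, a set of size at least $K/2$. With $\epsilon$ independent of these draws, let $Q_1$ and $Q_0$ be the laws of $(A,j,\Y)$ when $\Y=\mu_B+\epsilon$ and $\Y=\mu_A+\epsilon$, respectively. Averaging over $j$, given $(B,\Y)$ under $Q_1$ and given $(A,\Y)$ under $Q_0$, we obtain
\[
Q_1(j\notin\hat T)=E_{Q_1}\frac{|B\setminus\hat T|}{|B|}\le\frac{2H}r,
\qquad
Q_0(j\in\hat T)=E_{Q_0}\frac{|\hat T\setminus A|}{|J\setminus A|}\le\frac{2H}K .
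\]
Since $\mu_B-\mu_A=a\Z_j$, the likelihood ratio $\Lambda=dQ_1/dQ_0$ satisfies
\[
\Lambda=\exp\Big(\frac{a\langle\Z_j,\Y-\mu_A\rangle}{\sigma^2}-\frac{a^2\|\Z_j\|^2}{2\sigma^2}\Big),
\qquad
E_{Q_0}(\Lambda^2\mid A,j)=e^{a^2\|\Z_j\|^2/\sigma^2}\le\frac{eK}r .
\]
By the Cauchy--Schwarz inequality,
\[
1-\frac{2H}r\le Q_1(j\in\hat T)=E_{Q_0}\big(\Lambda\,1_{\{j\in\hat T\}}\big)\le\sqrt{\frac{eK}r\cdot\frac{2H}K}=\sqrt{\frac{2eH}r}.
\]
If $H\le r/10$, this gives $4/5\le\sqrt{e/5}$, which is false.
\end{proof}

\subsection{Proof of (\ref{eq:lower})}

Again let $\cS$ be arbitrary, with $K=K_\cS(r_1)$ and $r_2\le K$. We apply Lemma~\ref{lem:upper} twice. For the term $\xi(p,r_1)$, take $\theta=0$, $r=r_1$, and $J$ the set of all $p$ main effects. For the term $\xi(K,r_2)$, fix a set $M$ of $r_1$ main effects and take $\theta=\mathbf 1_M$, $r=r_2$ and $J=J_\cS(M)$. In both applications the SRC supplies the hypotheses, and every $\theta+a\mathbf 1_T$ belongs to $B_0(r_1,r_2;\cS)$. The larger of the two bounds is \eqref{eq:lower}.\qed

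\section{Proofs of Theorems \ref{thm:weak} and \ref{thm:no}}

The preceding proofs hold for any $\cS$, so Theorem~\ref{thm:no} is already established.

For Theorem~\ref{thm:weak}, put $K=K_{\mathrm{weak}}(r_1)$ and $s=r_2\wedge K$. Replacing $r_2$ by $s$ leaves the parameter space unchanged, so \eqref{eq:upper} and \eqref{eq:lower} hold with $\xi(K,s)$. From $2\le r_1\le p$ we get $r_1p/4\le r_1(p-1)/2\le K\le r_1p$, and hence $r_2/4\le s\le r_2$. The monotonicity of $\xi$ gives
\[
\tfrac14\xi(r_1p,r_2)=\xi(r_1p/4,r_2/4)\le\xi(K,s)\le\xi(r_1p,r_2),
\]
and both bounds follow.\qed

\section{Proof of Theorem \ref{thm:adapt}}

Given $\cS$ and $k_1$, the index $k_2$ takes at most $2\big(1\vee(K_\cS(k_1)\wedge n)\big)$ values. The definition of $C_I$ thus yields $\sum_Ie^{-C_I}\le\pi_0+2\sum_\cS\pi_\cS\le2$. Apply Lemma~\ref{lem:upper} with $q_I=2d_I+\lambda C_I$. Since $\lambda\ge4$ and $C_I\ge0$, we have $e^{d_I/2-q_I/4}\le e^{-C_I}$. Therefore
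\begin{equation}\label{eq:oracle}
E\cL(\hat I)\le\frac{4\sigma^2}n\big(2d_I+\lambda C_I+4\log2\big)
\end{equation}
for every candidate $I$ that contains the support of $\beta$.

Taking the full model in \eqref{eq:oracle} gives the bound $c\sigma^2\operatorname{rank}(\Z)/n$ when $\Z\ne0$. When $\Z=0$ the loss is zero.

Next put $K=K_\cS(r_1)$ and $s=r_2\wedge K$. Some $I\in\cF^\cS_{r_1,s}$ contains the support of $\beta$, and it is a candidate because $r_1+r_2\le n$. It has $d_I\le r_1+r_2$. Using $K\le p^2$ and $\log p\le\xi(p,1)\le\xi(p,r_1)$, we get
\[
C_I\le\log\frac1{\pi_\cS}+3\log p+\xi(p,r_1)+\xi(K,s)\le\log\frac1{\pi_\cS}+4\xi(p,r_1)+\xi(\bar K_\cS,r_2).
\]
Since $1\le r_1+r_2\le\xi(p,r_1)+\xi(\bar K_\cS,r_2)$, substituting in \eqref{eq:oracle} gives the other bound.\qed

\end{document}
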